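# Noise in the Data Matrix Replaces Strong Convexity in Unregularized Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This manuscript gives a smoothed analysis of unregularized linear prediction in which the penalty is an arbitrary convex function and only the data matrix is perturbed. With high probability, either a predictor of small norm fits the data well, or the objective has a unique minimizer with quadratic growth. The failure probability is determined, up to an absolute factor, in every parameter. Consequently, for smooth penalties, steepest descent converges linearly for almost every matrix which does not permit a perfect fit; the qualifier "almost" is necessary. The analysis is applied to robust regression and logistic regression.

## 1 Introduction

Let the rows of $A\in\mathbb R^{m\times n}$ hold training data, let $f:\mathbb R^m\to\mathbb R$ be a convex penalty on the vector of predictions, and consider the problem

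$$\inf\{F(\lambda):\lambda\in\mathbb R^n\},\qquad F:=f\circ A. \tag{1.1}$$

Telgarsky [1] analyzes steepest descent on (1.1) by separating its two ingredients: $f$ supplies curvature, and $A$ enters through a generalized weak learning rate. A corollary there [1, Corollary 2.5] asserts the rate $\mathcal O(\ln(1/\epsilon))$ whenever $f$ is smooth and strictly convex and $F$ has minimizers. Its proof passes from strict to strong convexity on a compact set. This is harmless for the boosting losses of [2], which have positive second derivatives, but the general statement is false (cf. Example 3.1).

The question here is whether that corollary is nevertheless true for typical data. If $f$ promises no curvature, can $A$ supply it, and how much?

The standard linear rates for (1.1) assume curvature of $f$, either as strong convexity on compact sets [3, 4] or as a quadratic growth condition [5]. Even when these assumptions hold, the constants may be exponentially poor. For logistic regression, the curvature bound of Freund, Grigas, and Mazumder [6, Proposition 2.2] decays exponentially in the inverse distance of the data to separability.

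The present manuscript makes no curvature assumption. Suppose the entries of $A$ carry Gaussian noise of standard deviation $\sigma$, and fix any $z\in\mathbb R^m$, for instance the labels. Outside an event of probability $\delta$, if $\inf F>f(z)+\Delta$, then $F$ grows quadratically around its minimizer with a constant of order

$$\frac{\Delta\,\sigma^2\delta^2}{\sqrt n\,\|z\|^2}$$

(cf. Theorem 2.4). No factor of this expression can be improved (cf. Theorem 2.5). Polynomial iteration bounds follow (cf. Corollary 2.6), as does the corollary of [1] for almost every $A$, provided $n<m$ and $\nabla f(0)\ne0$ (cf. Corollary 2.7).

**Remark 1.2.** Two lines of work are close to this one. The first concerns generic *additive* perturbations. Almost every linear tilt of a convex function has quadratic growth at its minimizer, if it has one, by Alexandrov's theorem applied to the conjugate; see [7] for related results. Drusvyatskiy, Ioffe, and Lewis [8] treat tilts and shifts of semi-algebraic composite problems. Alexandrov's theorem for $f$ does not settle the present question: as $A$ varies, the optimal predictions remain in $\{x:\langle\nabla f(x),x\rangle=0\}$, which is a null set when $f$ is strictly convex.

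The second is smoothed analysis [9]. Matrix perturbations give polynomial condition numbers for the perceptron [10], linear programs [11], and zero-sum games [12], all of which are polyhedral problems. Cortild and Cartis [13] handle general smooth convex objectives, but with a perturbation which itself makes the objective strongly convex. Perturbing $A$ need not do that; for example, it keeps a piecewise linear objective piecewise linear. ◊

## 2 Convergence Analysis

### 2.1 Background

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Steepest descent with respect to an arbitrary norm moves from $\lambda_t$ along a unit vector of that norm which minimizes $\langle\cdot,\nabla F(\lambda_t)\rangle$, with the step size chosen by line search. The standing assumptions of [1] are as follows.

(A) $f$ is finite, strictly convex, continuously differentiable, and bounded below.

(B) $\nabla F$ is $L_0$-Lipschitz, in the chosen norm, on the initial level set.

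They ensure that a Wolfe search with parameters $1/3$ and $1/2$ satisfies

$$F(\lambda_{t+1})\le F(\lambda_t)-\frac{\|\nabla F(\lambda_t)\|^2}{2L} \tag{2.1}$$

for some finite $L$ [1, (4.1)]. One may take $L=3L_0$ for gradient descent and $L=3nL_0$ for coordinate descent. Write $\epsilon_t:=F(\lambda_t)-\inf F$.

As in [1], the analysis starts from Fenchel duality. If $f$ is finite and convex, and $\inf F$ is finite, then

$$\inf F=\max\{-f^*(\phi):A^\top\phi=0\}, \tag{2.2}$$

and the maximum is attained even if the infimum is not [14, Corollary 31.2.1].

**Definition 2.3.** The matrix $A$ is *$\sigma$-smoothed* if $A=\bar A+\sigma G$, where $\bar A$ is arbitrary and $G$ has independent standard normal entries. Given a nonrandom reference point $z\in\mathbb R^m\setminus\{0\}$, the *misfit* of $A$ is

$$\Delta_A:=\inf F-f(z).$$

In regression, with $z$ the vector of labels, this is the optimal training loss. ◊

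### 2.2 Main Result

The main result needs neither (A) nor (B).

**Theorem 2.4.** *Let $f:\mathbb R^m\to\mathbb R$ be convex, let $A$ be $\sigma$-smoothed, and let $z\ne0$ and $\Delta,\mu>0$ be given. Set*

$$\beta:=\frac{n^{1/4}\|z\|}{\sigma}\sqrt{\frac\mu\Delta},\qquad C:=2300.$$

*With probability at least $1-C\beta$, at least one of the following holds.*

*(i) Some $\lambda$ satisfies $\mu\|\lambda\|^2\le\Delta$ and $F(\lambda)\le f(z)+\Delta$.*

*(ii) $\Delta_A\ge\Delta$, and $F$ has a unique minimizer $\hat\lambda$. Moreover $\mu\|\hat\lambda\|^2\le\Delta_A$, and for every $\lambda$,*

$$F(\lambda)-F(\hat\lambda)\ge\min\{\mu\|\lambda-\hat\lambda\|^2,\ \Delta_A\}.$$

The bound involves neither $m$, nor $\bar A$, nor any modulus of $f$. The mechanism is as follows. Along a family $A=B+zc^\top$, let $\hat\lambda$ and $\phi$ be primal and dual optima. Then the ratio $\hat\lambda/\langle\phi,-z\rangle$ is a *monotone* function of $c$, and its denominator is at least the misfit. A flat direction of $F$ forces this ratio to change quickly, and a bounded monotone map can do that only rarely.

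**Theorem 2.5.** *There is an absolute constant $c_1>0$ with the following property. For every $n$ and all positive values of $\sigma,\Delta,\mu,\|z\|$, there exist a convex $f:\mathbb R^{n+1}\to[0,\infty)$, a point $z$ of that norm, and a matrix $\bar A$ for which (i) and (ii) both fail with probability at least $c_1\min\{1,\beta\}$.*

In this construction, the growth inequality fails in every neighborhood of $\hat\lambda$. The sharpness concerns growth; no optimality is claimed for the following iteration counts.

**Corollary 2.6.** *In the setting of Theorem 2.4, let $f$ be differentiable, let $\delta\in(0,1)$, and write*

$$\kappa:=\frac{C^2\sqrt n\,L\|z\|^2}{\sigma^2\delta^2\Delta},$$

*where $L$ may depend on $A$. With probability at least $1-\delta$, both of the following hold.*

- *If $\Delta_A>\Delta$, then every sequence obeying (2.1) satisfies $\epsilon_t\le\epsilon_0\exp\big(\epsilon_0/\Delta_A-t/(2\kappa)\big)$.*
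- *If $F$ is bounded below and $\nabla F$ is $L$-Lipschitz, then gradient descent from $0$ with step size $1/L$ satisfies, for all $t\ge\kappa$,*
$$F(\lambda_t)\le\max\big\{f(z)+2\Delta,\ \inf F+\epsilon_0e^{-t/(2\kappa)}\big\}.$$

Letting $\mu\downarrow0$ leads to a classification of almost all instances.

**Corollary 2.7.** *Suppose (A) holds and $\nabla f(0)\neq0$. For Lebesgue almost every $A$, exactly one of the following holds.*

- *$\inf F>\inf f$, and $F$ has a unique minimizer with quadratic growth. Under (B), steepest descent has rate $\mathcal O(\ln(1/\epsilon))$, for every norm and starting point.*
- *$\inf F=\inf f$, and some $\gamma>0$ satisfies $\|A^\top\nabla f(x)\|\ge\gamma\|\nabla f(x)\|$ for all $x$.*

*If $n<m$, then the first case holds for almost every $A$ such that $F$ has a minimizer.*

The second case is the analog of the weak learning assumption: any lower bound on $\|\nabla f\|$ in terms of suboptimality passes to $F$. The mixed instances, which require a decomposition in [1, 2], therefore form a null set for every such penalty.

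## 3 Examples

**Example 3.1** (An exceptional matrix)**.** Let $f(x)=x_1^2+x_2^4+(x_3-1)^2$, and let $A$ have rows $(1,-1)$, $(1,1)$, $(0,0)$. Properties (A) and (B) hold, $n<m$, and $\nabla f(0)\ne0$. Writing $A\lambda=(a,b,0)$, the objective $F=a^2+b^4+1$ is minimized at $0$.

Run coordinate descent from $(a,b)=(0,1/20)$. While $b>0$, the largest partial derivative is $g=2|a|+4b^3$, and a step of size $\alpha$ sends $(|a|,b)$ to $(\big||a|-\alpha\big|,\,b-\alpha)$. The new value is at least $F-\alpha g+\alpha^2$, so the Wolfe requirement of a decrease $\alpha g/3$ forces $\alpha\le2g/3$. Exact line search obeys this bound too.

The conditions $0<b\le1/20$ and $|a|\le8b^3$ are preserved by such steps. Indeed, they give $\alpha\le40b^3/3\le b/30$, and there are two cases.

- If $\alpha\le|a|$, then $|a|-\alpha\le8b^3-24b^2\alpha\le8(b-\alpha)^3$.
- If $\alpha>|a|$, then $\alpha-|a|\le(|a|+8b^3)/3\le16b^3/3\le8(b-\alpha)^3$.

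Each step thus increases $b^{-2}$ by at most $3\alpha/b^3\le40$, whence $\epsilon_t\ge(400+40t)^{-2}$. So [1, Corollary 2.5] fails for this matrix.

The side conditions in Corollary 2.7 are also needed for quadratic growth. It fails for every invertible $A$ when $f=x_1^2+(x_2-1)^4$ and $m=n=2$, and it fails for every $A$ when $f=\sum_ix_i^4$. ◊

**Example 3.2** (Robust regression)**.** Let $m>n$, $Y\ne0$, and $f(x)=\sum_i\ln\cosh(Y_i-x_i)$. The curvature of $f$ at the origin is exponentially small in $\|Y\|_\infty$, and [1, Example 3.3] accordingly warns of enormous constants. For smoothed data, the dependence on $Y$ is at most linear.

Take $z=Y$, choose $M$ with $\Pr[\|A\|>M]\le\delta$, and set $\theta:=\sigma\delta/(3\sqrt nM)$. Let $U\in\mathbb R^{n\times m}$ have orthonormal rows orthogonal to $Y$. The square $\sigma$-smoothed matrix $UA$ has a singular value below $s$ with probability at most $2.35\sqrt n\,s/\sigma$ [15]. So with probability at least $1-2\delta$, every $x\in\operatorname{im}(A)$ has $\|Ux\|\ge\theta\|x\|$, and hence $\|Y-x\|\ge\theta\|Y\|$.

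Since $\ln\cosh u\ge u^2/(2+2|u|)$, this gives

$$\Delta_A\ge\frac{\theta^2\|Y\|^2}{2+2\theta\|Y\|}=:2\Delta .$$

By Corollary 2.6 with $L=M^2$, with probability at least $1-3\delta$ gradient descent reaches accuracy $\epsilon\le\epsilon_0/2$ within

$$\mathcal O\!\left(\frac{\sqrt nM^2}{\sigma^2\delta^2}\cdot\frac{1+\theta\|Y\|}{\theta^2}\,\ln\frac{\epsilon_0}{\epsilon}\right)$$

iterations. ◊

**Example 3.3** (Logistic regression and boosting)**.** Let $f(x)=\sum_i\ln(1+e^{x_i})$, with labels absorbed into $A$ so that $A\lambda<0$ means perfect classification. Take $z=-\ln(4m)\mathbf 1$, $\Delta=1/5$, and $L=\|A\|^2/4$. Then $f(z)\le1/4$, so $f(z)+2\Delta<\ln2$, and

$$\kappa=\mathcal O\!\left(\frac{m\sqrt n\,\ln^2(4m)\,\|A\|^2}{\sigma^2\delta^2}\right).$$

Any $\lambda$ with $F(\lambda)<\ln2$ separates the data. So with probability at least $1-\delta$, each gradient descent iterate with $t\ge\kappa$ either separates the data or has suboptimality at most $me^{-t/(2\kappa)}$. In contrast with the worst-case curvature bound of [6], no exponential constant appears.

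On nonseparable data, $\Delta_A\ge\ln2-1/4$, and $\epsilon_0/\Delta_A\le2m$ when $\lambda_0=0$. The first part of Corollary 2.6 then gives a linear rate with polynomial constants for coordinate descent as well. This covers boosting with perturbed real-valued weak predictors, though not with binary ones. ◊

## 4 Proofs

Let $\mathcal G$ be the standard Gaussian measure on $\mathbb R^n$, with density $\rho$, and let $\mathbb B$ be the unit ball. For a set $W$, write

$$h_W(c):=\sup_{u\in W}\langle c,u\rangle,\qquad w(W):=\int h_W\,d\mathcal G,\qquad W^\circ:=\{c:h_W(c)\le1\}.$$

Sets defined below through existential quantifiers are analytic, hence measurable.

Two results on the Gaussian perimeter $\int_{\partial K}\rho$ will be used.

- (Ball [16].) Every convex set in $\mathbb R^n$ has Gaussian perimeter at most $4n^{1/4}$. By the coarea formula, its inner and outer boundary layers of width $t$ each have measure at most $4n^{1/4}t$.
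- (Nazarov [17].) For an absolute constant $c_0>0$ and every $n$, some polytope in $\mathbb R^n$ has Gaussian perimeter at least $c_0n^{1/4}$.

The use of Ball's bound in smoothed analysis follows [11].

The first lemma limits how often an approximately monotone relation can take two distant values. Its proof combines the Gaussian rotation of Maurey and Pisier [18] with a perimeter count in the spirit of Kelner and Spielman [19].

**Lemma 4.1.** *Let $W\subset\mathbb R^n$ be nonempty and bounded. Let $\mathcal M\subseteq\mathbb R^n\times W\times[0,\infty)$ be an analytic set, any two of whose elements $(c,u,\eta)$ and $(c',u',\eta')$ satisfy*

$$\langle c-c',u-u'\rangle\ge-\eta-\eta'.$$

*Let $E$ be the set of $c$ for which $\mathcal M$ contains triples $(c,u,\eta)$ and $(c,v,\eta)$ with $\eta<\mu\|v-u\|^2$. Then $\mathcal G(E)\le360\,\mu\,w(W)$.*

*Proof.* Draw independent $\xi,\xi'\sim\mathcal G$, and set $c(\theta):=\xi\cos\theta+\xi'\sin\theta$. For each $\theta$, the vectors $c(\theta)$ and $\dot c(\theta)$ are independent standard Gaussians. Call $\theta$ *marked* if $\mathcal M$ contains $(c(\theta),u,\eta)$ and $(c(\theta),v,\eta)$ with

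$$g:=\langle\dot c(\theta),v-u\rangle>0,\qquad\eta\le\tfrac94\mu g^2 .$$

A standard normal exceeds $2/3$ in absolute value with probability above $1/2$, and $u,v$ may be swapped. So each $\theta$ is marked with probability at least $\mathcal G(E)/2$.

Now fix $\xi,\xi'$, and put $\Pi:=\int_0^{2\pi}h_W(c(s))\,ds\ge0$. It suffices to show that the marked angles have measure at most $180\mu\Pi$, since taking expectations then gives $\pi\mathcal G(E)\le180\mu\cdot2\pi w(W)$.

Take a nonempty compact set of marked angles. Around each of them, place the open ball of radius $15\mu g$ in the circle $\mathbb R/2\pi\mathbb Z$. By compactness and the Vitali covering lemma, there are finitely many disjoint balls whose threefold dilates cover the set. Let their centers be $\theta_1<\dots<\theta_k$, with data $u_i,v_i,\eta_i,g_i$. The compact set has measure at most $90\mu\sum_ig_i$, so by inner regularity it remains to prove $\sum_ig_i\le2\Pi$.

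Since $\ddot c=-c$, all $a\le b$ and $u\in W$ satisfy

$$\langle\dot c(a)-\dot c(b),u\rangle\le\int_a^bh_W(c(s))\,ds. \tag{4.2}$$

If $k=1$, apply (4.2) to $u_1$ on $[\theta_1-\pi,\theta_1]$ and to $v_1$ on $[\theta_1,\theta_1+\pi]$. The sum reads $2g_1\le\Pi$.

If $k\ge2$, index cyclically, with $\theta_{k+1}:=\theta_1+2\pi$, and let $\tau_i:=(\theta_i+\theta_{i+1})/2$. Then

$$c(\theta_{i+1})-c(\theta_i)=2\sin\!\Big(\frac{\theta_{i+1}-\theta_i}2\Big)\,\dot c(\tau_i).$$

By disjointness, the two centers are at circular distance at least $15\mu(g_i+g_{i+1})$, so the scalar factor is at least $\frac{30}\pi\mu(g_i+g_{i+1})$. The hypothesis on $\mathcal M$ therefore gives

$$\langle\dot c(\tau_i),v_i-u_{i+1}\rangle\le\frac{\frac94\mu(g_i^2+g_{i+1}^2)}{\frac{30}\pi\mu(g_i+g_{i+1})}\le\frac{g_i+g_{i+1}}4 .$$

Add (4.2) for $v_i$ on $[\theta_i,\tau_i]$ and for $u_{i+1}$ on $[\tau_i,\theta_{i+1}]$ to obtain

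$$\langle\dot c(\theta_i),v_i\rangle-\langle\dot c(\theta_{i+1}),u_{i+1}\rangle\le\int_{\theta_i}^{\theta_{i+1}}h_W(c(s))\,ds+\frac{g_i+g_{i+1}}4 .$$

Summing around the circle gives $\sum_ig_i\le\Pi+\frac12\sum_ig_i$, as required. □

The second lemma will confine the level sets of $F$ to a set of small width. A Euclidean ball would lose a factor $n^{1/4}$ here. The split into a normal and a radial boundary layer is borrowed from [17].

**Lemma 4.3.** *Let $K\subseteq\mathbb R^n$ be convex, and let $\delta\in(0,1]$. There is a compact convex set $W$ with $0\in W\subseteq(4n^{1/4}/\delta)\mathbb B$ and $w(W)\le6\sqrt n/\delta$ such that*

$$\mathcal G\{c\in K:(K-c)^\circ\not\subseteq W\}\le2\delta .$$

*Proof.* If $K$ is null or equals $\mathbb R^n$, take $W=\{0\}$. Otherwise assume $K$ is closed, and set $q:=\mathcal G(K+\mathbb B)$. Let $d$ be the signed distance to $\partial K$, negative inside. It is convex, with $\|\nabla d\|=1$ almost everywhere.

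Given $t>0$, let $\psi$ be the tent function supported on $[-t,1]$ with $\psi(0)=1$. The distributional Laplacian of $d$ is nonnegative. Testing it against $\psi(d)\rho$, and then using the Cauchy–Schwarz inequality,

$$\frac{\mathcal G\{-t<d<0\}}t-\mathcal G\{0<d<1\}=\int\psi'(d)\,d\mathcal G\le\int\psi(d)\langle c,\nabla d\rangle\,d\mathcal G\le\sqrt{nq}.$$

Combined with Ball's bound, this shows $\mathcal G\{-t<d\le0\}\le\Gamma t$, where $\Gamma:=\min\{4n^{1/4},2\sqrt{nq}\}$. Define

$$R:=\Gamma/\delta,\qquad H:=\sqrt n/\delta,\qquad W:=\{u:\|u\|\le R,\ h_K(u)\le H+1\}.$$

Suppose $c\in K$ and $u\in(K-c)^\circ\setminus W$. There are two cases.

- If $\|u\|>R$, then $c$ is at distance less than $1/R$ from $\partial K$. Such points have measure at most $\delta$.
- If $h_K(u)>H+1$, then $\langle c,u\rangle>H$, so $(1+1/H)c\notin K$. On each ray from the origin, convexity confines $\ln\|c\|$ for such points to an interval of length $1/H$. Under $\mathcal G$, the variable $\ln\|c\|$ is independent of the ray, and its density is at most $\sqrt{n/\pi}$ by Stirling's inequality. So these points also have measure at most $\delta$.

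Finally, $h_W\le H+1+R$ on $K+\mathbb B$, a set of measure $q$. Since $h_W$ is $R$-Lipschitz, the Gaussian Poincaré inequality bounds its variance by $R^2$. Chebyshev's inequality now yields

$$w(W)\le H+1+R+R/\sqrt q\le2H+2R/\sqrt q\le6\sqrt n/\delta.\qquad\square$$

*Proof of Theorem 2.4.* Replace $f$ by $f(\|z\|\,\cdot)-f(z)$, and replace $z,A,\lambda,\mu$ by $z/\|z\|$, $A/\sigma$, $\sigma\lambda/\|z\|$, $\mu\|z\|^2/\sigma^2$. This reduces the claim to the case $f(z)=0$ and $\|z\|=\sigma=1$. Assume $\beta<1/C$, as otherwise there is nothing to prove.

The vector $c:=G^\top z$ has law $\mathcal G$ and is independent of $B:=A-zc^\top$. Condition on $B$, and write

$$A_c:=B+zc^\top,\qquad F_c:=f\circ A_c,\qquad\Phi(c):=\inf F_c,\qquad K_\ell:=\{c:\Phi(c)\ge\ell\}.$$

Thus $\Phi(c)$ is the misfit of $A_c$.

*Step 1: monotonicity.* Suppose $\Phi(c')>0$, let $\phi'$ be any dual optimum in (2.2) for $A_{c'}$, and call $p':=-\langle\phi',z\rangle$ a *multiplier* of $c'$. The Fenchel–Young inequality reads $f(x)\ge\Phi(c')+\langle\phi',x\rangle$. Evaluating it at $x=z$ and at $x=A_c\lambda=A_{c'}\lambda+\langle c-c',\lambda\rangle z$ gives

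$$p'\ge\Phi(c'),\qquad F_c(\lambda)\ge\Phi(c')+p'\langle c'-c,\lambda\rangle\quad\text{for all }c,\lambda. \tag{4.4}$$

It follows that $K_\ell$ is convex for $\ell>0$. Indeed, if $c$ lies between two points of $K_\ell$, then for each $\lambda$ one of these two points $c'$ has $\langle c'-c,\lambda\rangle\ge0$, so $F_c(\lambda)\ge\ell$.

If $c$ also has a multiplier $p$, add (4.4) to its counterpart with the roles reversed, and divide by $pp'$. For all $\lambda,\lambda'$, this gives

$$\Big\langle c-c',\frac\lambda p-\frac{\lambda'}{p'}\Big\rangle\ge-\frac{\big(F_c(\lambda)-\Phi(c)\big)+\big(F_{c'}(\lambda')-\Phi(c')\big)}{pp'}. \tag{4.5}$$

*Step 2: growth on a fixed set.* Let $\ell>0$, and let $V$ be a compact convex set containing $0$. Call $c\in K_\ell$ *flat on $V$* if some $\lambda,\lambda'\in V$ satisfy

$$\max\{F_c(\lambda),F_c(\lambda')\}-\Phi(c)<\mu\|\lambda-\lambda'\|^2 .$$

For $P=2^j\ell$ with $j\ge0$, let $\mathcal M_P$ consist of all triples $(c,\lambda/p,\eta)$ such that $c\in K_\ell$ has multiplier $p\in[P,2P)$, $\lambda\in V$, and $\eta\ge(F_c(\lambda)-\Phi(c))/P^2$. By (4.5), $\mathcal M_P$ satisfies the hypothesis of Lemma 4.1 with $W=V/P$.

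Every flat $c$ has a multiplier in one of these ranges, by (4.4). It then belongs to the corresponding set $E$ of Lemma 4.1, with $4\mu$ in place of $\mu$. Summing over $j$,

$$\mathcal G\{c\in K_\ell:c\text{ is flat on }V\}\le\sum_{j\ge0}\frac{1440\,\mu\,w(V)}{2^j\ell}=\frac{2880\,\mu\,w(V)}\ell. \tag{4.6}$$

*Step 3: large misfit.* For an integer $k\ge0$, set

$$\ell:=2^k\Delta,\qquad\beta_k:=2^{-k/2}\beta=n^{1/4}\sqrt{\mu/\ell},\qquad\delta:=160\beta_k\le1.$$

Let $W$ be provided by Lemma 4.3 for $K_\ell$ and $\delta$. If $F_c(\lambda)\le4\ell$, then (4.4) gives $\langle c'-c,\lambda\rangle\le3$ for all $c'\in K_\ell$. That is,

$$\{F_c\le4\ell\}\subseteq3(K_\ell-c)^\circ .$$

Discard those $c\in K_\ell$ for which $(K_\ell-c)^\circ\not\subseteq W$, and those which are flat on $3W$. By Lemma 4.3 and (4.6), the discarded set has measure at most

$$2\delta+\frac{2880\,\mu}{\ell}\cdot\frac{18\sqrt n}{\delta}=320\beta_k+324\beta_k=644\beta_k .$$

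Consider any remaining $c$ with $\ell\le\Phi(c)<2\ell$. The level set $\{F_c\le4\ell\}$ is nonempty, closed, and contained in $3W$. So a minimizer $\hat\lambda$ exists, and

$$\mu\|\hat\lambda\|^2\le144\,\mu\sqrt n/\delta^2\le\ell\le\Phi(c).$$

Inside the level set, $F_c(\lambda)-\Phi(c)\ge\mu\|\lambda-\hat\lambda\|^2$, because $c$ is not flat. Outside it, $F_c(\lambda)-\Phi(c)>2\ell>\Phi(c)$. Hence (ii) holds. Summing over $k$, (ii) holds on all of $K_\Delta$ except a set of measure at most $644\beta/(1-2^{-1/2})<2200\beta$.

*Step 4: small misfit.* Suppose $c\notin K_\Delta$ and (i) fails. Put $R:=\sqrt{\Delta/\mu}$, and let $\lambda$ minimize $F_c$ over $R\mathbb B$, so that $F_c(\lambda)>\Delta$. By optimality, there is $\phi\in\partial f(A_c\lambda)$ such that $g:=A_c^\top\phi$ satisfies $\langle g,\lambda\rangle=-R\|g\|$. The subgradient inequality gives

$$f(x)\ge\Delta+R\|g\|+\langle\phi,x\rangle\quad\text{for all }x .$$

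Taking $x=z$ shows $p:=-\langle\phi,z\rangle\ge\Delta+R\|g\|$. The point $c':=c+g/p$ has $A_{c'}^\top\phi=0$, so the same inequality shows $c'\in K_\Delta$.

Since $\|c'-c\|<1/R$, the point $c$ lies in the outer layer of $K_\Delta$ of width $1/R$. By Ball's bound, this layer has measure at most $4n^{1/4}/R=4\beta$. Adding Step 3 and averaging over $B$ completes the proof. □

*Proof of Theorem 2.5.* By rescaling, assume $\sigma=\|z\|=1$ and $\Delta=1/2$, so that $\beta=n^{1/4}\sqrt{2\mu}$. Let $K$ be Nazarov's polytope, with Gaussian perimeter $\Gamma\ge c_0n^{1/4}$ and outer unit normal $\nu$. By the divergence theorem and the Cauchy–Schwarz inequality,

$$\int_{\partial K}\langle x,\nu\rangle\rho=\int_K(n-\|x\|^2)\rho\le\sqrt{2n}.$$

Put $t:=\min\{\sqrt\mu,n^{-1/4}\}$ and $O:=\{c:0<\operatorname{dist}(c,K)<t\}$. The set $O$ contains the disjoint open prisms of height $t$ over the facets of $K$. So by Jensen's inequality,

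$$\mathcal G(O)\ge\int_0^t\!\int_{\partial K}\rho(x)\,e^{-s\langle x,\nu\rangle-s^2/2}\,dx\,ds\ge t\Gamma e^{-t\sqrt{2n}/\Gamma-1/2}\ge2c_1\min\{1,\beta\}$$

for an absolute constant $c_1>0$.

For a large number $N$, let $\bar A$ be $NI_n$ with a zero row appended, let $z:=(0,\dots,0,1)$, and define

$$f(x,s):=\max\Big\{0,\ 1-s+h_K(x/N)+\frac\mu2\|x/N\|^2\Big\},\qquad(x,s)\in\mathbb R^n\times\mathbb R .$$

Then $f(z)=0$. Write $G'$ for the first $n$ rows of $G$ and $c^\top$ for its last row. Set $M:=I+G'/N$, $y:=M\lambda$, and $b:=M^{-\top}c$. In these terms, $F(\lambda)$ is the positive part of

$$1-\langle b,y\rangle+h_K(y)+\frac\mu2\|y\|^2,$$

whose minimum over $y$ is $1-\operatorname{dist}(b,K)^2/(2\mu)$.

Suppose $b\in O$ and $\|M\|^2<2$. Then $1/2<\inf F<1=F(0)$, so (i) fails and the minimizer $\hat\lambda$ is nonzero. The function $h_K$ is linear along rays. Therefore every $\lambda\ne\hat\lambda$ on the ray through $\hat\lambda$ satisfies

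$$F(\lambda)-F(\hat\lambda)=\frac\mu2\|M(\lambda-\hat\lambda)\|^2<\mu\|\lambda-\hat\lambda\|^2,$$

and taking $\lambda$ near $\hat\lambda$ shows that (ii) fails.

As $N\to\infty$, $M\to I$ and $b\to c$. Since $O$ is open, Fatou's lemma shows that this event has probability at least $\mathcal G(O)/2$ for large $N$. □

*Proof of Corollary 2.6.* Apply Theorem 2.4 with $\mu$ chosen so that $C\beta=\delta$; then $\kappa=L/\mu$.

Suppose (ii) holds. For $\lambda\ne\hat\lambda$, write $r:=\|\lambda-\hat\lambda\|$ and $\epsilon:=F(\lambda)-F(\hat\lambda)$. By convexity, $\|\nabla F(\lambda)\|\ge\epsilon/r$, and $\epsilon/r$ is nondecreasing along rays from $\hat\lambda$. Therefore

$$\|\nabla F(\lambda)\|^2\ge\begin{cases}\mu\epsilon&\text{if }\mu r^2\le\Delta_A,\\ \mu\Delta_A&\text{otherwise.}\end{cases} \tag{4.7}$$

For the first claim, $\Delta_A>\Delta$ excludes (i). So (2.1) and (4.7) give $\epsilon_{t+1}\le\epsilon_t-\min\{\epsilon_t,\Delta_A\}/(2\kappa)$. The function $\Psi(x):=\ln x+x/\Delta_A$ is concave, with $\Psi'(x)\ge1/\min\{x,\Delta_A\}$. Hence $\Psi(\epsilon_t)\le\Psi(\epsilon_0)-t/(2\kappa)$ as long as $\epsilon_t>0$, which implies the claim.

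For the second claim, recall the standard inequality for gradient descent with step size $1/L$, valid for every $u$:

$$\|\lambda_{t+1}-u\|^2\le\|\lambda_t-u\|^2-\tfrac2L\big(F(\lambda_{t+1})-F(u)\big).$$

In case (i), let $u$ be the point provided there. Summing gives

$$F(\lambda_t)\le F(u)+\frac{L\|u\|^2}{2t}\le f(z)+\Delta+\frac{\kappa\Delta}{2t}.$$

In case (ii), the choice $u=\hat\lambda$ gives $\mu\|\lambda_t-\hat\lambda\|^2\le\mu\|\hat\lambda\|^2\le\Delta_A$. The first case of (4.7) then applies at every iterate, so $\epsilon_{t+1}\le(1-1/(2\kappa))\epsilon_t$. □

*Proof of Corollary 2.7.* If $\inf F>\inf f$, then $\inf F>f(z)+\Delta$ for some rational $z\ne0$ and rational $\Delta>0$. For each of these countably many pairs, apply Theorem 2.4 with $\bar A=0$, $\sigma=1$, and $\mu\downarrow0$. It shows that almost every $A$ with $\inf F>\inf f$ satisfies (ii) for some $z$ and some $\mu>0$. The linear rate follows from (4.7) as above.

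For the remaining matrices, let $D$ be the closed convex cone generated by $\operatorname{dom}f^*$. It contains every gradient of $f$. If $\ker(A^\top)\cap D=\{0\}$, then compactness of the unit sphere provides $\gamma$. So it suffices to show that the matrices with $\inf F=\inf f$ and $\ker(A^\top)\cap D\ne\{0\}$ form a null set.

For such a matrix, there are $z\in\{\pm e_1,\dots,\pm e_m\}$ and $\phi\in D$ with $A^\top\phi=0$ and $\langle\phi,z\rangle=-1$. Write $A=B+zc^\top$ with $B^\top z=0$. Then $c$ belongs to the convex set

$$K:=\{B^\top\phi':\phi'\in D,\ \langle\phi',z\rangle=-1\}.$$

Boundaries of convex sets are null, so by Fubini's theorem $c$ may be assumed interior to $K$. Then every $\lambda\ne0$ admits $\phi'\in D$ with

$$\langle\phi',A\lambda\rangle=\langle B^\top\phi'-c,\lambda\rangle>0.$$

Some element of $\operatorname{dom}f^*$ therefore also has positive inner product with $A\lambda$. By the Fenchel–Young inequality, $F$ tends to infinity along every ray, and so it has a minimizer.

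Whenever $F$ has a minimizer and $\inf F=\inf f$, the penalty $f$ has a minimizer $Y\in\operatorname{im}(A)$. This point is unique by (A), and nonzero because $\nabla f(0)\ne0$. If $n<m$, then $Y\in\operatorname{im}(A)$ is a null event, which also proves the last sentence of the corollary. If $n\ge m$, then $\ker(A^\top)\ne\{0\}$ is a null event. □
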